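# How to Take Small Steps Toward a Lookahead Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

Many Reinforcement Learning algorithms plan several steps ahead and then move their policy only part of the way toward the result. One such update is known to be able to lower the value, but whether repeated updates converge has remained open. We show that they can fail to, even with exact planning and exact evaluation. Mixing with the $\kappa$-greedy policy at a constant step size $\alpha$ converges on every finite MDP if and only if $\alpha\ge\kappa$. For the $h$-greedy policy with $h\ge2$, the condition is $\alpha=1$. Vanishing step sizes also fail, and so does natural policy gradient with lookahead under constant, polynomial or geometric step sizes. We then show that one change restores convergence for all non-summable step sizes: replace the policy's value by the value at the root of the search. The proof adapts multiple-step greedy consistency to soft updates and gives rates that improve with the search depth.

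## 1 Introduction

Policy Iteration (PI) replaces the current policy by a greedy one. Practical methods usually make a *soft* update instead, either mixing the two policies (Konda and Borkar 1999; Kakade and Langford 2002) or taking a mirror-descent step, as in natural policy gradient (Agarwal et al. 2021; Xiao 2022). With 1-step greedy targets and exact evaluation, both updates converge for every constant step size.

Lookahead targets are less well understood. Efroni et al. (2018b, Theorem 1) proved that mixing with weight $\alpha$ improves the policy in every MDP exactly when $\alpha\ge\kappa$ for the $\kappa$-greedy target, and exactly when $\alpha=1$ for the $h$-greedy target. They asked whether a PI scheme that is not monotone must also fail to converge. Their example does not decide this, because its loss of value is temporary. Protopapas and Barakat (2024) later proved convergence of mirror descent with lookahead, but only for adaptive steps large enough to make the update asymptotically greedy.

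We show that the loss can persist forever. For constant mixture steps, the threshold for convergence equals the threshold for monotonicity (Theorem 4). A single MDP defeats all sufficiently small steps, including vanishing ones (Theorem 5). Natural policy gradient with lookahead fails even when its steps grow geometrically (Theorem 6).

The explanation and the remedy both come from Efroni et al. (2019), who studied hard greedy updates with partial evaluation. They introduced *$h$-greedy consistency* and showed that the values computed by the search should be backed up. Our counterexamples occur exactly at the constant step sizes for which that consistency can break. If the root value is backed up, a different consistency condition survives every soft update, and all of the above schemes converge (Theorem 10). The results are theoretical, and we report no experiments.

## 2 Preliminaries

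We consider a finite MDP with rewards $r$, kernel $P$ and discount $\gamma\in(0,1)$. Action sets may depend on the state. Let

$$Q_v(s,a)=r(s,a)+\gamma\sum_{s'}P(s'|s,a)v(s'),\qquad T^\pi v=r^\pi+\gamma P^\pi v,\qquad Tv=\max_\pi T^\pi v.$$

The fixed points of $T^\pi$ and $T$ are $v^\pi$ and $v^*$, and $\pi^*$ is an optimal policy. The set $\mathcal G(v)$ contains the deterministic policies with $T^\pi v=Tv$. Inequalities are component-wise and $\|\cdot\|$ is the max norm. Recall that if $F$ is a monotone contraction and $Fv\ge v$, then the fixed point of $F$ is at least $Fv$.

Given a target value $w_k$, the *mixture step* is

$$\pi_{k+1}=(1-\alpha_k)\pi_k+\alpha_k\bar\pi_k,\qquad \bar\pi_k\in\mathcal G(w_k),\quad \alpha_k\in(0,1].\tag{1}$$

The *mirror step*, started from a policy of full support, is

$$\pi_{k+1}(a|s)\propto\pi_k(a|s)\exp\big(\eta_kQ_{w_k}(s,a)\big),\qquad\eta_k>0.\tag{2}$$

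Neither step changes when a constant is added to $w_k$, and both satisfy

$$T^{\pi_{k+1}}w_k\ge T^{\pi_k}w_k.\tag{3}$$

## 3 Lookahead Operators and Soft PI

The $h$-greedy and $\kappa$-greedy policies with respect to $v$ (Efroni et al. 2018a) are the 1-step greedy policies with respect to $Lv$, for the operators $L$ below. Throughout, $h\ge2$ and $\kappa\in(0,1)$.

| | $h$-greedy | $\kappa$-greedy |
|---|---|---|
| $Lv$ | $T^{h-1}v$ | the solution $w$ of $w=(1-\kappa)v+\kappa Tw$ |
| contraction factor $\xi$ | $\gamma^h$ | $\gamma(1-\kappa)/(1-\kappa\gamma)$ |
| critical step $\omega$ | $1$ | $\kappa$ |
| matrix $M$ | $(\gamma P^{\pi^*})^h$ | $(1-\kappa)\gamma P^{\pi^*}(I-\kappa\gamma P^{\pi^*})^{-1}$ |

In both cases $M$ is nonnegative with row sums $\xi$.

**Lemma 1.** *The operator $L$ is monotone, $Lv^*=v^*$, and $Lv^\pi\ge v^\pi$. For every constant $c$,*

$$T^\pi L(v+c)=T^\pi Lv+\xi c,\qquad v^*-T^{\pi^*}Lv\le M(v^*-v).$$

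*Proof.* For $L=T^{h-1}$, the claims follow from monotonicity of $T$, from $T(v+c)=Tv+\gamma c$, and from $T\ge T^\pi$.

In the $\kappa$ case, $Lv$ is the fixed point of the monotone contraction $w\mapsto(1-\kappa)v+\kappa Tw$. This gives the first three claims, and substitution gives $L(v+c)=Lv+\xi c/\gamma$. Finally, $w=Lv$ satisfies
$$v^*-w\le(1-\kappa)(v^*-v)+\kappa\gamma P^{\pi^*}(v^*-w).$$
Solve for $v^*-w$ and multiply by $\gamma P^{\pi^*}$. ∎

In particular, $TL$ is a monotone $\xi$-contraction with fixed point $v^*$. The scheme whose convergence is in question is the following.

> **Algorithm 1: Soft PI.** Given $\pi_0$, for $k=0,1,\dots$
> 1. $w_k\gets Lv^{\pi_k}$
> 2. Obtain $\pi_{k+1}$ by (1) or (2).

With (1), this iterates the soft update of Efroni et al. (2018b). With (2) and $L=T^{h-1}$, it is the entropic version of $h$-PMD (Protopapas and Barakat 2024).

## 4 Consistency Under Soft Updates

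**Definition 1.** A pair $(v,\pi)$ is *greedy consistent* if $T^\pi Lv\ge Lv$. It is *root consistent* if $T^\pi Lv\ge v$.

For $L=T^{h-1}$, the first notion is that of Efroni et al. (2019). It holds for large mixture steps, which gives a quantitative form of the known improvement property.

**Proposition 2.** *Run Algorithm 1 with a constant mixture step $\alpha\ge\omega$. Then each $(v^{\pi_k},\pi_{k+1})$ is greedy consistent, and*

$$\|v^*-v^{\pi_{k+1}}\|\le\big(1-\alpha(1-\xi)\big)\|v^*-v^{\pi_k}\|.$$

*Proof.* Let $v=v^{\pi_k}$ and $w=Lv\ge v$. Then $T^{\pi_{k+1}}w\ge(1-\alpha)v+\alpha Tw$. The right side is at least $w$. In the $h$ case this holds because $\alpha=1$ and $T^hv\ge T^{h-1}v$. In the $\kappa$ case it holds because $Tw\ge v$ and $\alpha\ge\kappa$. Hence
$$v^{\pi_{k+1}}\ge T^{\pi_{k+1}}w\ge(1-\alpha)v+\alpha TLv,$$
and the bound follows. ∎

Root consistency puts no condition on the step size, provided the value is updated appropriately.

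**Lemma 3.** *Let $(v,\pi)$ be root consistent, let $T^{\pi'}Lv\ge T^\pi Lv$, and set $v'=T^{\pi'}Lv$. Then $(v',\pi')$ is root consistent and $v\le v'\le v^*$.*

*Proof.* We have $v'\ge T^\pi Lv\ge v$. Applying the monotone map $T^{\pi'}L$ gives $T^{\pi'}Lv'\ge v'$. Thus $TLv'\ge v'$, which implies $v'\le v^*$. ∎

## 5 Exact Evaluation Does Not Make Soft Updates Converge

Our first theorem shows that the range of step sizes in Proposition 2 cannot be enlarged. All MDPs in this section have at most two actions per state, and ties in (1) may be broken arbitrarily.

**Theorem 4.** *Fix either lookahead operator and a constant mixture step $\alpha$. Algorithm 1 satisfies $v^{\pi_k}\to v^*$ for all finite MDPs and all $\pi_0$ if and only if $\alpha\ge\omega$. If $\alpha<\omega$, there are an MDP and a $\pi_0$ with $\|v^*-v^{\pi_k}\|\ge1/2$ for every $k$.*

Online algorithms use decaying steps, which the next result covers (proof in Appendix D).

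**Theorem 5.** *For either lookahead operator there are an MDP, a policy $\pi_0$ and $\bar\alpha>0$ such that, for every sequence of mixture steps $\alpha_k\le\bar\alpha$, Algorithm 1 has $\|v^*-v^{\pi_k}\|\ge1$ for every $k$.*

Mirror steps fail as well (proof in Appendix E).

**Theorem 6.** *Let $L=T^{h-1}$ and $C\ge1$. There are an MDP with $O(h)$ states and a full-support $\pi_0$ such that, for every sequence of mirror steps with*

$$\eta_k\le C\Big(1+\sum_{j<k}\eta_j\Big),\tag{4}$$

*Algorithm 1 has $\|v^*-v^{\pi_k}\|\ge1$ for every $k$.*

**Remark 1.** Condition (4) allows constant, polynomial and geometric schedules, and $C$ cannot be replaced by a sequence tending to infinity. Protopapas and Barakat (2024, Theorem 4.1) imply convergence whenever the KL divergence from an $h$-greedy policy to $\pi_k$ is $o(\eta_k)$. By (2), this divergence is $O(1+\sum_{j<k}\eta_j)$.

We prove Theorems 4 and 5 by connecting copies of one component.

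**Definition 2.** A *gate* has inputs $f,g$, a toll $c\ge0$, a leak $\epsilon\in(0,1]$, and probabilities $p,q$. Its *loss* is

$$x=\frac{\epsilon f+pq\,g}{\epsilon+pq}+\frac{pc}{\epsilon+pq}.\tag{5}$$

A *switch* is a gate with $c=0$ and $p$ fixed at $1$. All other gates have $c>0$ and are called *idle* when $p,q\le\epsilon^2$.

A *circuit* is a finite set of gates in which every input has the form $b+\lambda x'$. Here $x'$ is the loss of a gate, $b\ge0$ and $\lambda\in[0,1]$, with $\lambda<1$ for $f$-inputs. We require the nonnegative solutions of (5) to be bounded uniformly in the probabilities.

The agent in a gate moves around a loop. On each pass it pays the toll with probability $p$. Having paid, it exits to $g$ with probability $q$. It also leaks slowly to $f$. We say that a probability is *pushed on* or *pushed off* when (1) moves it toward $1$ or toward $0$.

**Lemma 7.** *Fix a circuit, a lookahead operator and a sufficiently small $\iota>0$. There is an MDP whose policies are the choices of the circuit's probabilities, and in which each gate has a state of value $-x$. In Algorithm 1:*

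- *$q$ is pushed on if $x-g\ge\iota$, and off if $x-g\le-\iota$;*
- *$p$ is pushed on if $x-g\ge c/\omega+\iota$, and off if $x-g\le c-\iota$.*

The proof is in Appendix A. Every comparison we use has a positive slack that depends only on the circuit. We take $\iota$ below all these slacks and omit it from now on. For a switch, $x-g=\epsilon(f-g)/(\epsilon+q)$, so a switch is pushed on when $g<f$ and off when $g>f$.

Define the *length* of a mixture step as $-\log(1-\alpha_k)$, and *time* as accumulated length. Under repeated pushes in one direction, a probability's distance from its target decays as $e^{-t}$. The next lemma describes how a gate recovers (proof in Appendix B).

**Lemma 8.** *Let $0<d\le c/2$ and $\epsilon\le d/(2c)$, and let all steps have length at most $\ell$.*

1. *If $g-f\le c/2$ and $p\ge\epsilon$, then $q$ is pushed on.*
2. *As long as $d\le g-f\le c/2$, an idle gate stays idle, and any gate is idle after time $5\log(1/\epsilon)+3\ell$. For any $\bar q\in(0,1]$, the property "$p<\epsilon$ or $q\ge\bar q$" is preserved and implies $x\le g+c/\bar q$.*

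*Proof of Theorem 4.* By Proposition 2, we may assume $\alpha<\omega$.

Suppose an idle gate has loss about $1$ and its input $g$ suddenly drops to about $0$. The search then accepts a toll of almost $\omega$. After the update the exit has probability only $\alpha$, so the toll is paid $1/\alpha$ times and the loss rises to about $\omega/\alpha>1$. We use this gain to send a pulse around a ring.

**Constants.** Put $\rho=\omega/\alpha$ and $\theta=\rho^{-2/3}$, so that $\theta\rho>1>\theta^2\rho$. Choose the following in order.

- Take $\mu\in(0,\omega/20)$ with $\theta\rho(1-11\mu)\ge1+\mu$ and $\theta(\theta\rho+\mu)\le1-4\mu$. Put $c=\omega(1-10\mu)$.
- Take an integer $m$ with $(1-\alpha)^m\le\mu^2$. Put $\beta=\alpha(1-\alpha)^m$ and $J_j=1-\mu-j\mu/(m+1)$.
- Take $\epsilon$ so small that $\zeta:=(m+4)\epsilon/\beta\le\mu(1-\theta)/2$ and $c/(\alpha+\epsilon^2+\epsilon/\alpha)\ge\rho(1-11\mu)$.
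- With $\ell=-\log(1-\alpha)$, take an integer $R$ with $R\ell\ge5\log(1/\epsilon)+3\ell$. Put $\epsilon_0=\mu\alpha(1-\alpha)^R$.

**One stage.** A stage with input $u$ and output $y$ consists of these gates.

| loss | type | $f$ | $g$ | leak | probabilities |
|---|---|---|---|---|---|
| $x_0$ | switch | $u$ | $1$ | $\epsilon_0$ | $q_0$ |
| $x_j$, $1\le j\le m+1$ | switch | $J_j$ | $x_{j-1}$ | $\epsilon$ | $q_j$ |
| $y$ | toll $c$ | $(1-\epsilon)x_{m+1}$ | $x_m+\mu$ | $\epsilon$ | $p,q$ |

The first switch stores a pulse. The chain of switches turns its gradual release into a sudden drop, and the last gate amplifies the drop.

Write $z=q_0/(\epsilon_0+q_0)$, so $x_0=z+(1-z)u$. The stage *rests* if $z\le\epsilon$, $q_1,\dots,q_{m+1}\ge\beta$, and its last gate is idle. It is *triggered* if $q_0\ge\alpha$ and its last gate is idle. Appendix C proves the following.

**Lemma 9.** *(a) In a resting stage all losses are at most $u+\zeta$. At the next iteration the stage rests if $u\le1-4\mu$, and is triggered if $u\ge1+\mu$.*

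*(b) Suppose a stage is triggered at iteration $1$, with $u\le\theta\rho$ throughout and $u\le\mu$ from iteration $R$ on. Then there is an iteration $K>R$, at which we say the stage fires, such that:*

- *before $K$, $y\le\theta\rho+\mu$ and $x_{m+1}\ge1-3\mu$;*
- *at $K$, $y\ge\rho(1-11\mu)$;*
- *from $K$ on, $y\le\rho$, and the stage rests at $K+R$.*

*Claims about probabilities at an iteration use only earlier inputs. Claims about losses also use the current input.*

**The ring.** Arrange $n$ stages in a cycle, each with input $\theta$ times the previous output. By (5), $x_j\le\max(u,1)$ and $y\le u+3/\epsilon$. All inputs and losses are therefore at most $X=3/(\epsilon(1-\theta))$. Choose $n$ with $\theta^{n-2}X\le\mu/2$. By (a), a stage preceded by $n-2$ resting stages has input at most

$$\theta^{n-2}X+\zeta/(1-\theta)\le\mu.\tag{6}$$

Suppose stage $i-1$ fires at some iteration, relabeled $0$, while all other stages rest. Stage $i$ then has input in $[1+\mu,\theta\rho]$. Its output is at most $\theta\rho+\mu$, and it is triggered at iteration $1$.

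We show by induction that the other $n-2$ stages rest up to and including the iteration at which stage $i$ fires. While they rest, stage $i-1$ has input at most $\mu$ by (6). Its output is then at most $\rho$, and it rests from iteration $R$ on. With (6), this verifies the hypotheses of (b) for stage $i$.

Before stage $i$ fires, stage $i+1$ therefore has input at most $\theta(\theta\rho+\mu)\le1-4\mu$. This bound passes along the resting stages, because $\theta(1-4\mu+\zeta)\le\theta\le1-4\mu$. By (a), they still rest at the next iteration.

Thus stage $i$ eventually fires with all other stages at rest, and the argument repeats. To start the process, let $\pi_0$ have one triggered stage and $n-1$ resting stages. The same induction applies.

At every iteration some loss is at least $1-3\mu$. A policy under which all stages rest has all losses at most $2\mu$. Hence $\|v^*-v^{\pi_k}\|\ge1-5\mu\ge1/2$. ∎

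## 6 Back Up the Root Value

In the counterexamples, the search credits an action with later improvements that the updated policy does not fully carry out. Exact evaluation then feeds the resulting loss into the next search. Following Efroni et al. (2019, Remark 3), we keep the value at the root of the search instead.

> **Algorithm 2: Soft PI with root backup.** Given $\pi_0$ and any $v_0$, for $k=0,1,\dots$
> 1. $w_k\gets Lv_k$
> 2. Obtain $\pi_{k+1}$ by (1) or (2).
> 3. $v_{k+1}\gets T^{\pi_{k+1}}w_k$

Step 3 only averages action values that the search has already computed. To state the guarantee, let

$$\Delta_0=\frac{\max\{0,\max_s(v_0-T^{\pi_0}Lv_0)(s)\}}{1-\xi},\qquad \mathcal E=\|v^*-v_0+\Delta_0\|,$$

and let $D_k(s)=\mathrm{KL}(\pi^*(\cdot|s)\,\|\,\pi_k(\cdot|s))$.

**Theorem 10.** *For either lookahead operator, Algorithm 2 satisfies $v^{\pi_k}\to v^*$ whenever its step sizes have infinite sum. Moreover, for $K\ge1$, the quantity $(1-\gamma)\|v^*-v^{\pi_K}\|$ is at most*

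$$\begin{cases}
\mathcal E\prod_{k<K}\big(1-\alpha_k(1-\xi)\big)&\text{for mixture steps},\\[4pt]
\dfrac{\xi\mathcal E+\|D_0\|/\eta}{(1-\xi)K}&\text{for mirror steps }\eta_k=\eta,\\[8pt]
K\xi^{K-1}\big(\xi\mathcal E+\|D_0\|/\eta_0\big)&\text{for mirror steps }\eta_k=\eta_0\xi^{-k}.
\end{cases}$$

*Proof.* We use the shift argument of Efroni et al. (2018a; 2019). By Lemma 1, replacing $v_0$ by $v_0-\Delta_0$ lowers $v_k$ by $\xi^k\Delta_0$ and leaves all policies unchanged. It also makes $(v_0,\pi_0)$ root consistent. We work with the shifted sequence.

By (3) and Lemma 3, every $(v_k,\pi_k)$ is root consistent, and $e_k=v^*-v_k$ is nonnegative and nonincreasing. Since $v_k\le T^{\pi_k}Lv_k\le T^{\pi_k}v^*$,

$$0\le v^*-v^{\pi_k}=(I-\gamma P^{\pi_k})^{-1}(v^*-T^{\pi_k}v^*)\le\frac{\|e_k\|}{1-\gamma}.$$

It remains to bound $e_K$.

For mixture steps, root consistency gives $v_{k+1}\ge(1-\alpha_k)v_k+\alpha_kTLv_k$. Hence $\|e_{k+1}\|\le(1-\alpha_k(1-\xi))\|e_k\|$, which proves both claims.

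For mirror steps, taking logarithms in (2) gives, in each state,

$$\eta_k(T^{\pi^*}w_k-T^{\pi_{k+1}}w_k)=D_k-D_{k+1}-\mathrm{KL}(\pi_{k+1}\|\pi_k).$$

With Lemma 1, this yields

$$\eta_ke_{k+1}\le\eta_kMe_k+D_k-D_{k+1}.\tag{7}$$

Put $U_K=\sum_{k<K}\eta_ke_{k+1}$. Summing (7) and using $(I-M)^{-1}\ge0$, we get

$$\Big(\sum_{k<K}\eta_k\Big)e_K\le U_K\le(I-M)^{-1}\Big(D_0+M\sum_{k<K}\eta_k(e_k-e_{k+1})\Big).$$

Since $e_k-e_{k+1}\to0$, dividing by a divergent $\sum_{k<K}\eta_k$ shows that $e_K\to0$. For constant steps the last sum telescopes, which gives the second bound.

For $\eta_k=\eta_0\xi^{-k}$, summing (7) gives $U_K\le\xi^{-1}MU_{K-1}+\eta_0Me_0+D_0$. The matrix $\xi^{-1}M$ is stochastic, so $\|U_K\|\le K(\eta_0\xi\mathcal E+\|D_0\|)$. The third bound follows from $\eta_{K-1}e_K\le U_K$. ∎

**Remark 2.** If $v_0=v^{\pi_0}$, Algorithms 1 and 2 produce the same $\pi_1$. Algorithm 2 can therefore also lower the value of its policy, yet it converges. Non-monotonicity alone does not prevent convergence. The outcome depends on which value is backed up.

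## 7 Relation to Existing Work

The closest result is Theorem 1 of Efroni et al. (2018b). Our toll gate is a recurrent version of their tightrope example, which shows a single decrease in value. Their online algorithm reverts to the 1-step greedy action whenever the lookahead action is not an improvement. Theorem 5 shows that removing this safeguard can destroy convergence, even with exact synchronous updates.

Protopapas and Barakat (2024) obtain the rate $\gamma^{hK}$ for $h$-PMD with adaptive steps. Theorem 10 gives the same exponential rate, with an extra factor $K$, using the preset schedule $\eta_0\gamma^{-hk}$ and no policy evaluation. On the MDP of Theorem 6 with $C=\max(2,\eta_0)$, this schedule satisfies (4), so $h$-PMD fails with it. Koren et al. (2025) characterize the stationary points of a projected policy gradient with lookahead. Our counterexamples do not cover that update.

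Efroni et al. (2019) treat an inexact greedy step as an error of size $\delta$, which leaves an error floor proportional to $\delta$. Root consistency removes this floor for soft updates. Backing up search values goes back at least to TDLeaf($\lambda$) (Baxter, Tridgell and Weaver 1999), and Oren et al. (2024) study critics that are greedier than their actor. Without lookahead, Algorithm 2 with mirror steps is the method of Liu, Li and Wei (2025), whose proof also uses monotonicity and a shift. The telescoping in (7) is standard (Xiao 2022).

Other known failures of tabular PI rely on asynchronous or nonuniform updates (Williams and Baird 1993; Chen 2026). Here all states are updated together with the same step size. Our constructions borrow two ideas from other fields: a pulse circulating in a ring of excitable cells (Wiener and Rosenblueth 1946), and the convexity argument by which multiplicative weights spirals outward in zero-sum games (Bailey and Piliouras 2018).

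## 8 Summary and Future Work

With exact evaluation, constant mixture steps toward a lookahead policy converge on all MDPs exactly when they are monotone on all MDPs. Vanishing mixture steps and mirror steps of at most geometric growth can also fail. Backing up the root value restores convergence in each case.

Our counterexamples use discounts very close to one, and the smallest discount that permits failure is unknown. We have also assumed exact maximization inside the search. Sampled searches, and searches guided by the current policy as in AlphaZero, need a separate analysis.

## A Proof of Lemma 7

Add an absorbing sink with zero reward. Rewards not specified below are zero, and unassigned transition probability goes to the sink.

A *corridor* for an input $b+\lambda x'$ is a path of $N$ single-action states. Its last state pays $-\gamma b$ and moves with probability $\lambda$ to the state of value $-x'$. Its first state therefore has value $-\gamma^N(b+\lambda x')$.

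Each gate has states $o,s,s',s''$, and we set $x=-v^\pi(o)$.

- At $s$, action *on* has probability $p$, pays $-\gamma^{N+2}c$ and leads to $s'$. Action *off* leads to $s''$. A switch has only the first action.
- At $s'$, action *on* has probability $q$ and enters a corridor for $g$. Action *off* enters a corridor for $x$.
- State $s''$ enters the corridor for $x$.
- If $f=b+\lambda x'$, state $o$ pays $-\epsilon b/(1+\epsilon)$. It moves to $s$ with probability $\gamma^{-N-3}/(1+\epsilon)$, and to the state of value $-x'$ with probability $\epsilon\lambda/(\gamma(1+\epsilon))$.

Since $\lambda<1$ for $f$-inputs, the last two probabilities sum to at most one when $\gamma$ is close enough to $1$, given $N$. The Bellman equation at $o$ reads

$$(1+\epsilon)x=\epsilon f+x+p\big(c+q(g-x)\big),$$

which is (5). All rewards are nonpositive, so the losses lie in $[0,X]$ for a constant $X$ independent of $N$ and $\gamma$.

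Let $w=Lv^\pi$. In the $h$ case take $N\ge h$. Then $T^jv^\pi=v^\pi$ at the start of each corridor for all $j\le h$. In the $\kappa$ case, $v^\pi\le w\le v^*\le0$, and $w-v^\pi=\kappa\gamma P^\pi(w-v^\pi)$ at single-action states. Hence $0\le w-v^\pi\le(\kappa\gamma)^NX$ at the start of each corridor.

In both cases, the differences $Q_w(\text{on})-Q_w(\text{off})$ at $s'$ and $s$ are, respectively,

$$\gamma^{N+1}(x-g+e),\qquad \gamma^{N+2}\big[-c+(1-\omega)q(x-g)+\omega(x-g+e)^+\big].$$

Here $e=0$ in the $h$ case and $|e|\le\kappa^NX$ in the $\kappa$ case. Take $\iota$ below every positive toll, choose $N$ so that $|e|<\iota$, and then choose $\gamma$. The four sign claims follow. ∎

## B Proof of Lemma 8

Equation (5) gives

$$(x-g)(\epsilon+pq)=pc-\epsilon(g-f),$$
$$(x-g-c)(\epsilon+pq)=c\big(p(1-q)-\epsilon\big)-\epsilon(g-f).$$

Note that $\epsilon+pq\le2$. If $p\ge\epsilon$ and $g-f\le c/2$, then $x-g\ge\epsilon c/4$. This proves part 1.

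Now let $d\le g-f\le c/2$. The identities give two more rules:

- If $p(1-q)\le\epsilon$, then $x-g\le c-\epsilon d/2$, so $p$ is pushed off.
- If $p\le\epsilon^2$, then $x-g\le-\epsilon d/4$, so $q$ is pushed off.

In particular, an idle gate stays idle.

While $p(1-q)>\epsilon$, part 1 pushes $q$ on. So $p(1-q)\le\epsilon$ holds within time $\log(1/\epsilon)+\ell$. It then persists, because $p$ decreases and either $p<\epsilon$ or $q$ increases. A further time $2\log(1/\epsilon)+\ell$ gives $p\le\epsilon^2$, and the same time again gives $q\le\epsilon^2$.

Finally, if $p<\epsilon$ then $p$ decreases, and otherwise $q$ increases. This preserves "$p<\epsilon$ or $q\ge\bar q$". Under that property, $x-g\le pc/(\epsilon+pq)\le c/\bar q$. ∎

## C Proof of Lemma 9

For $j\ge1$, equation (5) gives the following facts.

- **(F1)** $x_j$ lies between $J_j$ and $x_{j-1}$.
- **(F2)** If $q_j\ge\beta$, then $x_j\le x_{j-1}+\epsilon/\beta$.
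- **(F3)** If $q_j\le\epsilon^2$, then $x_j\ge J_j-\epsilon$.
- **(F4)** If the last gate is idle, then $(1-2\epsilon)x_{m+1}\le y\le\max(x_m,x_{m+1})+2\epsilon$. If also $x_{m+1}\le x_m+\epsilon/\beta$, then $y-g\le-\mu/2$ and the gate stays idle.

**Part (a).** We have $x_0\le u+\epsilon$. Facts (F2) and (F4) give the bound $u+\zeta$ and show that the last gate stays idle. If $u\le1-4\mu$, then $q_0$ is pushed off, and $x_{j-1}\le J_j-\mu$ pushes each other $q_j$ on. If $u\ge1+\mu$, then $q_0$ is pushed on.

**Part (b).** *Holding.* Up to iteration $R$ we have $q_0\ge\epsilon_0/\mu$, so $z\ge1-\mu$. From $R$ on, $q_0$ is pushed off. Let $k_1>R$ be the first iteration with $z<1-\mu$.

Before $k_1$ we have $x_0\ge J_0$, so $x_j\ge J_j$ for all $j$ by (F1). All chain switches are therefore pushed off, and $q_j\le\epsilon^2$ at $k_1$ for $j\ge1$. Also $q_0/\epsilon_0<1/\mu$ at $k_1$. From $k_1+m$ on, it follows that $z\le q_0/\epsilon_0\le\mu$ and $x_0\le2\mu$.

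*Release.* Let $\tau_j>k_1$ be the first iteration at which $q_j$ has just been pushed on. For $j\le m$ and $k_1\le k<\tau_j$, (F3) gives $x_j\ge J_{j+1}+\epsilon$, so $q_{j+1}$ is pushed off. Hence $\tau_{j+1}\ge\tau_j+1$, and $\tau_m\ge k_1+m$.

At iteration $k_1+m$, the switches already pushed on form a possibly empty initial segment, and each has $q_j\ge\beta$. From then on, whenever $q_1,\dots,q_j\ge\beta$, (F2) gives $x_0,\dots,x_j\le3\mu$. These switches and the next one are then pushed on. The segment thus grows by one switch per iteration, and $K:=\tau_{m+1}=\tau_m+1$ is finite.

*Firing.* Before $\tau_m$ we have $x_m\ge J_{m+1}$, so $x_{m+1}\le x_m$. By (F4), the last gate is idle through iteration $\tau_m$. Before $K$ we therefore have $y\le\theta\rho+2\epsilon$, and also $x_{m+1}\ge1-2\mu-\epsilon$.

At $\tau_m$, we have $y\ge1-3\mu$ and $g\le4\mu$. Hence $y-g\ge c/\omega+3\mu$, and both $p$ and $q$ are pushed on. At $K$, then, $p\ge\alpha$ and $\alpha\le q\le\alpha+\epsilon^2$. By (5),

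$$y\ge\frac{c}{\epsilon/p+q}\ge\rho(1-11\mu).$$

*Recovery.* From $K$ on, all chain switches have $q_j\ge\beta$, and the last gate has $\mu/2\le g-f\le4\mu\le c/2$. Apply Lemma 8 with $d=\mu/2$ and $\bar q=\alpha$. It gives $y\le4\mu+c/\alpha\le\rho$ and shows that the gate is idle at $K+R$. At that iteration $z\le(1-\alpha)^R\le\epsilon$, so the stage rests. ∎

## D Proof of Theorem 5

**Construction.** Put $H=100/\omega$, $\theta=1/(24H)$ and $Z=H/\theta$. Choose an integer $D$ so large that $\epsilon=\theta^D$ and $W=6Z\epsilon$ satisfy

$$\epsilon^2+(D+1)W\le1/Z.\tag{8}$$

Choose $n$ with $\lfloor(n-1)/D\rfloor\epsilon\ge5\log(1/\epsilon)+6$. Form a ring of $n$ gates with leak $\epsilon$, toll $2$, and inputs $f_j=\theta x_{j-1}$ and $g=1$. Gate indices are read modulo $n$. By (5), all losses are at most $6/\epsilon$. The policy that never pays a toll has zero loss.

Initially gate $0$ has $p=H\epsilon$, and all other probabilities are zero. Let $\bar\alpha=\epsilon/2$, so steps have length at most $\epsilon$. We may assume that time tends to infinity, since any finite step sequence can be extended. Statements about a time interval refer to the iterates in that interval.

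We use two consequences of (5). First,

$$x\ge\frac{2}{\epsilon/p+q},\qquad x\ge\min(f,2/q),\tag{9}$$

and $x\ge H$ pushes $p$ on.

Second, call a gate *calm* if $p<H\epsilon$ or $q\ge1/2$. A calm gate has $x\le f+3H$. If the $D$ predecessors of gate $j$ are calm, then

$$f_j\le\theta\big(6H+6\theta^D/\epsilon\big)\le1/2,\tag{10}$$

so part 2 of Lemma 8 applies to gate $j$ with $d=1/2$. Part 1 always applies.

**Induction.** Set $E_0=F_0=0$. For $j\ge1$, define

$$E_j=\min\{F_i:\max(0,j-D)\le i<j\},$$

and let $F_j$ be the first time at or after $E_j$ at which gate $j$ has $p\ge H\epsilon$. Put $A_j=0$ for $j<n$, and $A_j=E_{j-n}+2$ otherwise. Both $E_j$ and $A_j$ are nondecreasing. We prove for all $j\ge1$:

- **(I)** Gate $j$ is idle at $E_j$ and calm on $[A_j,F_j)$.
- **(II)** $E_j+\epsilon\le F_j\le F_{j-1}+W\le E_j+DW$.

Assume both statements for smaller indices.

*Proof of (I).* The gate is calm on $[E_j,F_j)$ by definition. If $j\le D$, then $E_j=0$ and we are done. Otherwise, each of its $D$ predecessors $i$ is calm on $[A_i,F_i)\supseteq[A_j,E_j)$. Thus (10) holds on $[A_j,E_j)$. If $j<n$, the gate starts idle and stays idle through $E_j$.

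Let $j\ge n$. The same gate had $p\ge H\epsilon$ at time $F=F_{j-n}\in[E_{j-n},E_{j-n}+1]$. Since $He^{-4}>1$, it has $p\ge\epsilon$ on $[F,F+4]$. By Lemma 8, it has $q\ge1/2$ on $[F+1,F+4]$. This interval contains the first iterate at or after $A_j$. Lemma 8 with $\bar q=1/2$ then keeps the gate calm until $E_j$.

By (II), $E_{i+D}\ge E_i+\epsilon$ whenever $1\le i\le j-D$. The choice of $n$ gives $E_j-A_j\ge5\log(1/\epsilon)+4$, so the gate is idle at $E_j$.

*Proof of (II).* A probability rises by at most the elapsed time. With (I), this gives $F_j\ge E_j+\epsilon$. Since $E_j$ equals one of the preceding $D$ times $F_i$, the induction hypothesis gives $E_j\le F_{j-1}\le E_j+(D-1)W$. By (8), gates $j-1$ and $j$ both have $q\le1/Z$ on $[F_{j-1},F_{j-1}+W]$.

By (9), gate $j-1$ has $x\ge H$ throughout this window, and its $p$ is pushed on. Within time $3Z\epsilon$ it reaches $p\ge Z\epsilon$, and hence $x_{j-1}\ge Z$. From then on, (9) gives $x_j\ge H$. Within another $3Z\epsilon$, gate $j$ has $p\ge H\epsilon$. Thus $F_j\le F_{j-1}+W$.

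**Conclusion.** We have $F_j\to\infty$ and $F_{j+1}\le F_j+W$, so the windows $[F_j,F_j+W]$ cover all times. On each window, $x_j\ge H\ge1$. ∎

## E Proof of Theorem 6

It suffices to treat $h=2$. For larger $h$, insert $h-2$ single-action, zero-reward states after every action and use discount $\gamma^{1/(h-1)}$. At the original states, policy values are unchanged and the new $h$-step action values equal the old 2-step action values.

At a two-action state, (2) adds $\eta_k$ times the action-value difference to the log-odds. We make two log-odds spiral outward, and use their oscillation to keep six other states on fixed actions. Put

$$\Lambda=C+1,\qquad\Gamma=70\Lambda^2,\qquad\rho=\Gamma^{-8},\qquad F(y)=\big(\tfrac12y_1+y_2,\ \tfrac12y_2-y_1\big).$$

**Lemma 11.** *Let $\phi:\mathbb R\to[-1,1]$ be odd and nondecreasing, with $\phi(R)\ge0.99$. Let $t_0\ge R/\rho$ and $t_{k+1}=t_k+\eta_k\le\Lambda t_k$. Suppose*

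$$a^0=(t_0,0),\qquad a^{k+1}=a^k+\eta_k\big(F(y^k)+e^k\big),\qquad y_i^k=\phi(a_i^k),\qquad\|e^k\|\le0.01.$$

*Then for every $k$, each $i\in\{1,2\}$ and each sign,*

$$\sum_{j<k}\eta_j\mathbf 1\{\pm a_i^j\ge R\}\ge\rho t_k-t_0.$$

*Proof.* The claim involves only the first $k$ steps, so we may extend the sequence and assume $t_j\to\infty$. Each coordinate moves at speed at most $2$, so $|a_i^k|\le2t_k$.

The function $\Phi(a)=\sum_i\int_0^{a_i}\phi$ is convex and at most $2\|a\|$, and $\Phi(a^0)\ge0.4t_0$. If $\|a^k\|\ge R$, convexity gives

$$\Phi(a^{k+1})-\Phi(a^k)\ge\eta_k\big(\tfrac12\|y^k\|_2^2-0.02\big)\ge0.4\eta_k.$$

By induction, $\Phi(a^k)\ge0.4t_k$ and $\|a^k\|\ge t_k/5$ for all $k$.

Let $(b,b')$ be any of $(a_1,-a_2)$, $(-a_2,-a_1)$, $(-a_1,a_2)$ and $(a_2,a_1)$. Up to an error of $0.01$, the velocities of $b$ and $b'$ are $\phi(b)/2-\phi(b')$ and $\phi(b')/2+\phi(b)$. While $b\ge R$, the coordinate $b'$ therefore rises at speed at least $0.4$. If also $b'\le0$, then $b$ rises too.

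Suppose $b\ge\lambda t$ at an iterate with time $t$, where $1/(5\Gamma^3)\le\lambda\le1$. By time $6\Lambda t$ there is an iterate with $b'>0$ and $b\ge\lambda t$. For the next $\lambda t/4$ units of time, $b\ge\lambda t/2\ge R$. The first iterate beyond this window has time $t'\le7\Lambda^2t$ and satisfies $b'\ge\lambda t/10\ge\lambda t'/\Gamma$.

Apply this four times, starting with $\lambda=1/5$ at any iterate with time $t$. By time $\Gamma^4t$, each of the four sums in the lemma is at least $t/(20\Gamma^3)$.

If $t_k\ge\Gamma^4t_0$, start from the last iterate with $t\le t_k/\Gamma^4$. It has $t\ge t_k/(\Lambda\Gamma^4)$, so each sum is at least $\rho t_k$. Otherwise $\rho t_k-t_0<0$ and there is nothing to prove. ∎

**The MDP.** Put $\beta=\rho/4$ and $\delta=\beta\rho/15$. Choose $\gamma$ with $1-\gamma^4\le\gamma^4\delta/400$. There is a zero-reward sink, and there are two hubs $s_1,s_2$ whose values we denote by $V_1,V_2$.

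Let $\psi(V)$ be affine, with nonnegative linear coefficients summing to at most one. An action *has payoff* $\psi$ if it leads, through single-action states, to a single-action state reached three steps after the hub. That state pays $\gamma$ times the constant term of $\psi$. It moves to each hub with probability equal to the corresponding coefficient, and otherwise to the sink. Its value is $\gamma\psi(V)$.

For $i=1,2$, the decisions are as follows. Unspecified rewards are zero.

- At $s_i$, action $\pm$ pays $\pm(1-\gamma^4)$ and leads to $c_i^\pm$.
- At $c_i^\pm$, action *off* leads to $d_i$, and action *on* has payoff $V_i+B_i^\pm$.
- At $d_i$, action *off* has payoff $V_i$, and action *on* has payoff $-1+3\beta$.

Here $B_i^\pm=\delta(8-2V_i+f_i^\pm)$, where

$$f_1^+=\tfrac12V_1+V_2,\qquad f_1^-=0,\qquad f_2^+=\tfrac12V_2,\qquad f_2^-=V_1.$$

Write $y_i=2\pi(+|s_i)-1$ and $G_i=-1+3\beta-V_i$. Call the six states $c_i^\pm,d_i$ *side states*. If they all play *off*, then $V=y$. By uniform continuity, there is $\chi\in(0,\delta]$ such that $\|V-y\|\le\beta$ whenever all their *on* probabilities are at most $\chi$.

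For such policies, $\delta\le B_i^\pm\le15\delta$ and $G_i\le4\beta$. Also $\pi(\text{on}|d_i)G_i\le\delta$, so $Tv^\pi(c_i^\pm)=\gamma^3(V_i+B_i^\pm)$. The 2-step action-value differences, *on* minus *off* or $+$ minus $-$, are therefore

$$\begin{aligned}
\text{at }d_i:&\quad\gamma^2G_i,\\
\text{at }c_i^\pm:&\quad\gamma^3\big(B_i^\pm-\max(G_i,0)\big),\\
\text{at }s_i:&\quad2(1-\gamma^4)+\gamma^4\delta F_i(V)=\gamma^4\delta\big(F_i(y)+e_i\big),\qquad|e_i|\le0.01.
\end{aligned}$$

**The trajectory.** Write the log-odds at $s_i$ as $\gamma^4\delta a_i$. Then $y_i=\phi(a_i)$, with $\phi(a)=\tanh(\gamma^4\delta a/2)$. Choose $R$ with $\phi(R)\ge1-\beta$, and choose $t_0\ge\max(1,R/\rho)$. Condition (4) gives $t_{k+1}\le\Lambda t_k$. Start with $a^0=(t_0,0)$ and with all side log-odds at most $\log\frac{\chi}{1-\chi}-t_0$.

Suppose the side probabilities are at most $\chi$ before iteration $k$. Lemma 11 then applies to the first $k$ steps. When $a_i\ge R$, we have $G_i\le4\beta-1$. When $a_i\le-R$, we have $G_i\ge\beta$. Evaluating each summand at iteration $j$, we obtain

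$$\sum_{j<k}\eta_jG_i\le4\beta t_k-(\rho t_k-t_0)=t_0,$$

$$\sum_{j<k}\eta_j\big(B_i^\pm-\max(G_i,0)\big)\le15\delta t_k-\beta(\rho t_k-t_0)\le t_0.$$

No side log-odds has risen by more than $t_0$, so the side probabilities are at most $\chi$ at iteration $k$ too. By induction, $v^{\pi_k}(s_i)\le1+\beta\le2$ for all $k$.

Finally, consider the policy that plays $+$ at both hubs and *on* at both states $c_i^+$. From the hubs it collects only nonnegative rewards, so $f_i^+\ge0$. Its Bellman equation gives

$$v^*(s_i)\ge\frac{1-\gamma^4+8\gamma^4\delta}{1-\gamma^4+2\gamma^4\delta}\ge3.$$

Hence $v^*(s_i)-v^{\pi_k}(s_i)\ge1$ for every $k$. ∎
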